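# On Periodic Resampling and Stability of Guided Particle Filters: a Sharp Threshold for the Optimal Proposal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters are meant to run indefinitely, but on unbounded state spaces little is known about which proposals keep their error bounded in time. For nonlinear state-space models with Gaussian noise, we show that two properties suffice: the importance weights are bounded, and the proposal, run on its own, tracks the signal. Resampling every $k$ steps, for any large enough $k$ independent of the number $N$ of particles, then gives an error $O(N^{-1/2})$ uniformly in time. For bounded perturbations of detectable linear models, the tracking condition is sharp outside one critical case. If the closed-loop matrix of the proposal has spectral radius below one, the uniform bound holds. If the radius exceeds one, all particles diverge exponentially, for every $N$ and every resampling schedule. In particular, the classical optimal proposal can diverge on a signal with one step of memory.

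## 1 Introduction

Particle filters (Gordon et al., 1993) are a standard tool for online inference in latent dynamical models. Their main design choice is the proposal that moves the particles. The usual benchmark is the *optimal proposal*, which minimizes the conditional variance of the weights (Doucet et al., 2000), and proposals are now often learned (Gu et al., 2015; Naesseth et al., 2018). Criteria based on one step or on a finite horizon leave a basic question unanswered: which proposals keep the filter accurate at all times?

Time-uniform bounds go back to Del Moral and Guionnet (2001), under a mixing condition that essentially requires a compact state space. Without it, van Handel (2009) proved consistency of the bootstrap filter in time average, provided the particle cloud is tight. He left tightness as an open problem and suggested that periodic resampling might enforce it (his Remark 4.1). Other results control the asymptotic variance (Whiteley, 2013; Douc et al., 2014) or require sufficiently accurate observations (Oudjane and Rubenthaler, 2005; Heine and Crisan, 2008). For the optimal proposal, Kelly and Stuart (2019) showed that a contraction condition keeps a fixed number of particles near the signal. That result does not give a time-uniform approximation of the posterior.

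**Contributions.** We prove that a proposal with bounded weights that tracks the signal yields a time-uniform error $O(N^{-1/2})$ under periodic resampling (Theorem 4.2). The algorithm is ordinary sequential importance resampling. The signal may be unstable and partially observed, and no convexity or continuity is assumed.

For the bootstrap filter, this confirms van Handel's suggestion for every Gaussian autoregression that contracts towards the origin at infinity and every observation function of linear growth. For the optimal proposal, it gives time-uniform approximation of the posterior under the contraction condition of Kelly and Stuart.

We also prove a converse for asymptotically linear models (Theorem 4.3). It locates the stability threshold exactly and shows that the optimal proposal can lie on the wrong side of it. The main new ingredient is a Lyapunov drift inequality for the weighted cloud whose constants do not depend on $N$.

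## 2 Background

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\rho(B)$ for the spectral radius of $B$, and $\nu(f)=\int f\,d\nu$. Positive constants $C,c$ may change from line to line. They may depend on the model, the proposal and, unless stated otherwise, the resampling period. They never depend on $N$, on time, or on the test function.

**State-space model.** Let $a:\mathbb R^d\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R^{d_y}$ be measurable. For $t\ge1$,

$$X_t=a(X_{t-1})+\xi_t,\qquad Y_t=h(X_t)+\eta_t .$$

The variables $X_0\sim\pi_0$, $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,R)$ are independent, $Q$ and $R$ are positive definite, and $\pi_0$ is sub-Gaussian. The filter $\pi_t$ is the law of $X_t$ given $Y_{1:t}$.

The transition density $m$ and the observation density $g$ satisfy $m(x,x')g(x',y)\propto e^{-s(x,x',y)/2}$, where

$$s(x,x',y)=|Q^{-1/2}(x'-a(x))|^2+|R^{-1/2}(y-h(x'))|^2 .$$

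The variables $s_t=s(X_{t-1},X_t,Y_t)$ are i.i.d. with law $\chi^2_{d+d_y}$.

**Guided particle filters.** A proposal is a Gaussian density $q(x,y;\cdot)=\mathcal N(F(x,y),\Sigma(x,y))$, where the eigenvalues of $\Sigma(x,y)$ lie in a fixed compact subset of $(0,\infty)$. Its weight function is

$$w(x,x',y)=\frac{m(x,x')\,g(x',y)}{q(x,y;x')} .$$

The *bootstrap* proposal has $F=a$ and $\Sigma=Q$. When $h(x)=Hx$, the *optimal* proposal has

$$F(x,y)=a(x)+K(y-Ha(x)),\tag{1}$$

with $K=QH^\top(HQH^\top+R)^{-1}$ and $\Sigma=(I-KH)Q$. We also use (1) with other gains $K$.

Fix a period $k\ge1$ and set $\pi_0^N=\pi_0$. For $n=0,1,\dots$, the algorithm performs the following *block*.

1. **Resampling.** Draw $N$ independent starting points from $\pi^N_{nk}$.
2. **Propagation.** For $nk<t\le(n+1)k$, draw independently $x_t^i\sim q(x_{t-1}^i,Y_t;\cdot)$.
3. **Weighting.** Output $\pi_t^N\propto\sum_{i=1}^N\big(\prod_{j=nk+1}^t w(x_{j-1}^i,x_j^i,Y_j)\big)\delta_{x_t^i}$.

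We write $\mathbb P_\nu$ when both the signal and the algorithm are initialized with $\nu$, and $\mathbb P=\mathbb P_{\pi_0}$.

**Filtering error.** We study

$$\operatorname{Err}(N)=\sup_{t\ge1}\ \sup_{|f|\le1}\ \mathbb E\,|\pi_t^N(f)-\pi_t(f)| ,$$

where $f$ ranges over measurable functions. The expectation covers both the data and the algorithm.

## 3 Forgetting of the particle system

**Harris-type stability.** The argument follows the drift and minorization pattern of Harris' theorem (Hairer and Mattingly, 2011). A drift inequality brings the cloud back near the signal. There, a local minorization allows us to treat the signal as if it had been drawn from the cloud. Forgetting then discounts the sampling errors made afterwards.

**Assumptions on the model and the proposal.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and one of the two discrepancies

$$\Delta(x,z)=\|x-z\|\qquad\text{or}\qquad\Delta(x,z)=\|x\|+\|z\| .$$

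The first suits unstable signals and the second ergodic ones. Both are symmetric, satisfy the triangle inequality, and obey $|x-z|\le C\Delta(x,z)$ and $\Delta(x+v,z)\le\Delta(x,z)+C|v|$.

**Assumption 3.1.** There are $L\ge1$ and $\theta\in(0,1)$ such that, for all $x,x',z,z',y$:

- (I) $|a(x)-a(z)|+|h(x)-h(z)|\le L(1+\Delta(x,z))$;
- (II) $\Delta(F(x,y),z')\le\theta\,\Delta(x,z)+L\big(1+\sqrt{s(z,z',y)}\big)$;
- (III) $w(x,x',y)\le L$.

Condition (II) is the tracking property. It implies that the *observer* defined by $\hat x_0=z$ and $\hat x_t=F(\hat x_{t-1},Y_t)$ satisfies, for $j\le t$,

$$\Delta(\hat x_t,X_t)\le\theta^{t-j}\Delta(\hat x_j,X_j)+L\sum_{l=j+1}^t\theta^{t-l}(1+\sqrt{s_l}).\tag{2}$$

Appendix A.2 verifies Assumption 3.1 in three cases.

- **(a)** The proposal is the bootstrap one, $\|a(x)\|\le\theta\|x\|+C$, and $|h(x)|\le C(1+|x|)$.
- **(b)** The proposal is the optimal one, $|a(x)-a(z)|\le C(1+|x-z|)$, and $\|(I-KH)(a(x)-a(z))\|\le\theta\|x-z\|+C$.
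- **(c)** The functions $a(x)-Ax$ and $h(x)-Hx$ are bounded, $F$ is given by (1) with $\rho((I-KH)A)<1$, and $w$ is bounded. The last condition holds whenever $\Sigma$ is a large enough multiple of the identity.

**Lyapunov drift for the weighted cloud.** Let $\mathcal F_n$ be generated by $X_{0:nk}$, $Y_{1:nk}$ and the first $n$ blocks. Define

$$V_n=\log\int e^{\delta\Delta(x,X_{nk})^2}\,\pi_{nk}^N(dx)\ \ge0 .$$

We always take $\delta>0$ small enough that $\int e^{2\delta\|x\|^2}\pi_0(dx)<\infty$, so that $\mathbb EV_0<\infty$. The drift condition is

$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le\gamma V_n+b\qquad\text{for all }n\ge0,\ N\ge1,\tag{3}$$

with $\gamma<1$ and $b\in(0,\infty)$ independent of $N$.

**Proposition 3.2.** *Under Assumption 3.1, there are $\delta>0$ and $k_0$ such that (3) holds with $\gamma=1/2$ for every $k\ge k_0$.*

*Proof.* See Appendix B. ∎

Stability of the proposal does not give (3) directly, because selection among $N$ candidates can favor noise values of size $\sqrt{\log N}$. A long block limits this effect. To stay at distance $r$ from the signal, a particle needs noise of order $r$ at every step. The advantage that selection can give it over the rest of the block is governed by a single factor $e^{Cr^2}$.

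**Minorization near the signal.** Let $\mathsf S_n=\{|\xi_{nk+1}|\le1\}$. This event is independent of $\mathcal F_n$ and has a fixed probability $\varepsilon>0$.

**Proposition 3.3.** *Suppose Assumption 3.1(I) holds, and fix $r>0$. Consider the signal, observations and blocks after time $nk$. On $\{V_n\le r\}$, their conditional law given $\mathcal F_n$, restricted to $\mathsf S_n$, is at most $C_r$ times the law of the corresponding variables after time $0$ under $\mathbb P_\nu$, where $\nu=\pi_{nk}^N$.*

*Proof.* The two laws differ only in the density of the first state, which is $m(X_{nk},\cdot)$ for one and $\int\nu(dx)\,m(x,\cdot)$ for the other. By the Jensen and Markov inequalities, $\nu$ gives mass at least $1/2$ to $\{x:\Delta(x,X_{nk})^2\le2r/\delta\}$. On this set, (I) gives $|a(x)-a(X_{nk})|\le C_r$. The second density is therefore bounded below on the unit ball around $a(X_{nk})$, while the first is bounded above. ∎

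**Forgetting of the exact filter.** Fix $t$ and $|f|\le1$. For $j\le t$, put $f_j=\mathbb E_\nu[f(X_t)\mid X_j,Y_{1:t}]$. By the Markov property, $f_j$ is a function of $(X_j,Y_{j+1:t})$ that does not depend on $\nu$.

**Proposition 3.4.** *Under Assumption 3.1(I)–(II), for every initial law $\nu$ and every $z\in\mathbb R^d$,*

$$\mathbb E_\nu|f_j-\pi_t(f)|^2\le C\big(1+\nu(\Delta(z,\cdot))\big)\,e^{-c(t-j)} .$$

*Proof.* See Appendix C. ∎

## 4 Stability of guided particle filters

**Error over moderate horizons.** We first control a filter whose initial law is correct.

**Proposition 4.1.** *Suppose Assumption 3.1 holds, and fix $k,\delta,r$. There is $C$ such that, whenever $\int e^{\delta\Delta(x,z)^2}\nu(dx)\le e^r$ for some $z$,*

$$\mathbb E_\nu|\pi_t^N(f)-\pi_t(f)|\le C\big(N^{-1/2}+t^{5/2}N^{-3/4}\big)$$

*for all $t,N\ge1$ and $|f|\le1$.*

*Proof.* See Appendix D. ∎

**Time-uniform stability.** This bound has the Monte Carlo order up to time $N^{1/10}$. The results of Section 3 extend it to all times.

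**Theorem 4.2.** *Suppose Assumption 3.1 holds. For every period $k$ for which (3) holds, and in particular for every $k\ge k_0$, there is $C$ such that*

$$\operatorname{Err}(N)\le C\,N^{-1/2}\qquad\text{for all }N\ge1 .$$

*Proof.* Let $J=\lceil N^{1/10}\rceil$. If $t\le(2J+1)k$, apply Proposition 4.1 with $\nu=\pi_0$. Otherwise set

$$n_1=\lfloor t/k\rfloor-2J,\qquad M=2b/\varepsilon,\qquad r=2(b+M)/(1-\gamma).$$

Let $\tau$ be the first $n\ge n_1$ such that $V_n\le r$ and $\mathsf S_n$ occurs. Note that $\{\tau\ge n\}\in\mathcal F_n$.

*Step 1: return of the cloud.* On $\{\tau\ge n\}$, with $n\ge n_1$, (3) gives

$$\mathbb E[\mathbf 1_{\tau>n}(V_{n+1}+M)\mid\mathcal F_n]\le\gamma V_n+b+M(1-\varepsilon\mathbf 1_{V_n\le r})\le\gamma'(V_n+M),$$

where $\gamma'=\max\{(1+\gamma)/2,\,1-\varepsilon/2\}<1$. The drift condition also gives $\sup_{n,N}\mathbb EV_n<\infty$. Hence

$$\mathbb P(\tau\ge n_1+J)\le Ce^{-cJ}.\tag{4}$$

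Since $\mathbb P(\tau=n)=\varepsilon\,\mathbb P(\tau\ge n,V_n\le r)$, we also have

$$\sum_{n\ge n_1}\mathbb P(\tau\ge n,\ V_n\le r)\le1/\varepsilon.\tag{5}$$

*Step 2: sampling error after the return.* Let $n_1\le n<n_1+J$, so that $Jk<t-nk\le(2J+1)k$. On $\{V_n\le r\}$, use Proposition 3.3 to pass to $\mathbb P_\nu$ with $\nu=\pi_{nk}^N$. Under that law, compare both $\pi_t^N(f)$ and $f_{nk+1}$ with the exact filter started from $\nu$. Propositions 4.1 and 3.4, with $z=X_{nk}$, give

$$\mathbb E\big[\mathbf 1_{\mathsf S_n}|\pi_t^N(f)-f_{nk+1}|\ \big|\ \mathcal F_n\big]\le C\big(N^{-1/2}+J^{5/2}N^{-3/4}+e^{-cJ}\big)\le CN^{-1/2}.$$

Multiply by $\mathbf 1_{\tau\ge n,V_n\le r}$, take expectations and sum over $n$. By (5),

$$\mathbb E\big[\mathbf 1_{\tau<n_1+J}\,|\pi_t^N(f)-f_{\tau k+1}|\big]\le CN^{-1/2}.$$

*Step 3: comparison with the true filter.* Proposition 3.4 under $\mathbb P$ gives

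$$\sum_{n=n_1}^{n_1+J-1}\mathbb E|f_{nk+1}-\pi_t(f)|\le Ce^{-cJ}.$$

Combining the last two displays with (4) completes the proof. ∎

**A sharp threshold.** For asymptotically linear models, one matrix decides stability. Recall that $(A,H)$ is *detectable* if $Hv\ne0$ for every eigenvector $v$ of $A$ whose eigenvalue has modulus at least one.

**Theorem 4.3.** *Suppose that $a(x)-Ax$ and $h(x)-Hx$ are bounded and that $(A,H)$ is detectable. Let $F$ be given by (1) with any gain $K$, and put $B=(I-KH)A$.*

1. *If $\rho(B)<1$ and $w$ is bounded, then $\operatorname{Err}(N)\le CN^{-1/2}$ for every large enough period $k$.*
2. *If $\rho(B)>1$, then for every $N$ and $k$,*
$$\liminf_{t\to\infty}\ \rho(B)^{-t}\min_{i\le N}|x_t^i-X_t|>0\quad\text{almost surely},$$
*and $\operatorname{Err}(N)\ge c$, with $c>0$ independent of $N$ and $k$.*

*Part 2 remains true for arbitrary weights and an arbitrary choice of the parents of the time-$t$ particles, provided these use only the existing particles, $Y_{1:t}$ and independent randomness.*

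*Proof.* Part 1 is Theorem 4.2 in case (c). Part 2 is proved in Appendix E. ∎

The last clause covers adaptive resampling and the fully adapted auxiliary filter. The weights of the optimal proposal are always bounded, so its threshold is

$$\rho\Big(\big(I-QH^\top(HQH^\top+R)^{-1}H\big)A\Big)=1 .$$

## 5 Illustrations

**Failure of the optimal proposal.** Consider the linear model with

$$A=\begin{pmatrix}3&-3\\3&-3\end{pmatrix},\qquad H=\begin{pmatrix}1&0\end{pmatrix},\qquad Q=I,\qquad R=1 .$$

Since $A^2=0$, we have $X_t=\xi_t+A\xi_{t-1}$ for $t\ge2$, so the signal has one step of memory. The optimal gain is $K=(1/2,0)^\top$, and $B=\operatorname{diag}(1/2,1)A$ has eigenvalues $0$ and $-3/2$.

For every $N$, all particles of the optimal filter therefore escape at least as fast as $(3/2)^t$. On the same model, the bootstrap filter has $\rho(B)=0$, and with a long enough period its error is $O(N^{-1/2})$ at all times.

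**A stable proposal always exists.** If $(A,H)$ is detectable, then so is $(A,HA)$. By the Hautus criterion, some gain $K$ satisfies $\rho(A-KHA)<1$. By case (c), every model in Theorem 4.3, however unstable, admits a guided filter with $\operatorname{Err}(N)\le CN^{-1/2}$. This includes models where $a$ and $h$ are linear maps plus neural networks with bounded activations.

**Resampling at every step.** With full isotropic observations, the optimal filter needs no long blocks.

**Proposition 5.1.** *Let $h(x)=x$, $Q=\sigma_\xi^2I$, $R=\sigma_\eta^2I$ and $\alpha=\sigma_\eta^2/(\sigma_\xi^2+\sigma_\eta^2)$. Suppose that $|a(x)-a(z)|\le L_a|x-z|+C$ with $\alpha L_a<1$. Then the optimal filter with $k=1$ satisfies $\operatorname{Err}(N)\le CN^{-1/2}$.*

*Proof.* Case (b) applies with $\Delta(x,z)=|x-z|$, so it suffices to check (3). Condition on $\mathcal F_{t-1},X_t,Y_t$. Let $x^i$ be the resampled parents and $u_i=|a(x^i)-Y_t|$. Then

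$$|x_t^i-X_t|\le\alpha u_i+C(|\zeta^i|+\sqrt{s_t}),\qquad u_i\le L_a|x^i-X_{t-1}|+C(1+\sqrt{s_t}),$$

where the standard Gaussian proposal noises $\zeta^i$ are independent of the weights.

Choose $\epsilon>0$ with $\gamma=(1+\epsilon)^2\alpha^2L_a^2<1$. Square both bounds using $(u+v)^2\le(1+\epsilon)u^2+Cv^2$, and take $\delta$ small enough to integrate out the $\zeta^i$. The weights decrease with $u_i$. By Chebyshev's sum inequality, the weighted mean of $e^{\delta(1+\epsilon)\alpha^2u_i^2}$ is at most its unweighted mean. Thus

$$\mathbb E\,e^{V_t}\le e^{C(1+s_t)}\int e^{\gamma\delta|x-X_{t-1}|^2}\pi_{t-1}^N(dx)\le e^{C(1+s_t)+\gamma V_{t-1}} .$$

Jensen's inequality and integration over $s_t$ give (3). ∎

For $d=1$ and $a(x)-Ax$ bounded, Theorem 4.3 shows that the threshold $\alpha|A|=1$ cannot be improved.

## 6 Discussion

Minimizing the variance of the weights and keeping the filter stable are different goals. Selection cannot stop an exponentially unstable proposal. With long enough blocks, it cannot destabilize a stable one. When a proposal is learned, Assumption 3.1 gives constraints that can be imposed on its architecture and that guarantee accuracy beyond the training horizon.

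**Limitations and perspectives.** We do not treat the critical case $\rho(B)=1$. Apart from Proposition 5.1, we do not verify (3) for periods below $k_0$, and the positive results do not cover adaptive resampling. The data are assumed to come from the model, and the noise is Gaussian, so van Handel's question remains open here for general ergodic signals. The constants can be very large in the dimension and in $k$. Finding the best period is a natural next problem.

# Appendix

**Table of contents.**

- A: Discussion on the assumptions
- B: Lyapunov drift for the weighted cloud
- C: Forgetting of the exact filter
- D: Error over moderate horizons
- E: Divergence above the threshold

## A Discussion on the assumptions

### A.1 Comparison with recent literature

The tightness criteria of van Handel (2009) concern bounded or strongly unbounded observations, and his conclusion is a time average without a rate. Case (a) has neither restriction, and our bound holds at each time. The bounds of Whiteley (2013) and Douc et al. (2014) on the filtering error let $N\to\infty$ first, so they do not control long runs with a fixed $N$. Del Moral and Gerber (2026) treat, among other examples, partially observed diffusions whose observations have bounded increments. Data generated with Gaussian observation noise do not have that property.

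The closest work is that of Caffarel et al. (2024) on Diffusion Monte Carlo. They obtain a uniform rate $N^{-\beta/2}$, for some $\beta\in(0,1]$, when the potential and a Lyapunov function are oppositely ordered. Proposition 5.1 uses the same ordering idea. They also prove blow-up for unstable linear mutations, and they stabilize harmonic oscillators by sampling exact multi-step conditional transitions. Our blocks use only the one-step proposal and need no ordering.

They conjecture that, for wells centered at the origin, stability of the mutation is necessary and sufficient for uniform convergence. Theorem 4.3 is a counterpart for random data and periodic resampling, and does not settle their conjecture as stated.

Johansen and Doucet (2008) observed that full adaptation can increase the asymptotic variance. Section 5 shows that it can destroy long-time consistency altogether.

### A.2 Verification of Assumption 3.1

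In case (a), take $\Delta(x,z)=\|x\|+\|z\|$. Linear growth gives (I). Condition (II) follows from $\|z'\|\le\|a(z)\|+C\sqrt{s(z,z',y)}$. The weight $w=g$ is bounded.

In cases (b) and (c), take $\Delta(x,z)=\|x-z\|$, so that (I) holds. For the mean (1),

$$F(x,y)-z'=(I-KH)(a(x)-a(z))-(I-KH)(z'-a(z))+K(y-Hz').\tag{6}$$

The last two terms are bounded by $C(1+\sqrt{s(z,z',y)})$. This proves (II) in case (b). It also proves (II) in case (c), for a norm in which $(I-KH)A$ is a strict contraction.

For the optimal proposal, $w$ is the $\mathcal N(Ha(x),HQH^\top+R)$ density at $y$, which is bounded. Finally, (6) with $(z,z')=(x,x')$ gives $|x'-F(x,y)|^2\le C(1+s(x,x',y))$. Hence $w$ is bounded when $\Sigma$ is a large multiple of the identity.

## B Lyapunov drift for the weighted cloud (Proposition 3.2)

The following inequality bounds the effect of selection on one particle, whatever its competitors are.

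**Lemma B.1.** *Let $v\in(0,1]$ and $\Psi\ge0$ be random variables, and let $u\ge0$ be a constant. Then*

$$\mathbb E\Big[\Psi\,\frac v{v+u}\Big]\le\frac{\mathbb E\Psi}{\mathbb Ev}\ \mathbb E\Big[\frac v{v+u}\Big].$$

*Proof.* Use $\frac v{1+u}\le\frac v{v+u}\le\frac1{1+u}$. ∎

We apply the lemma at every intermediate time of a block. The resulting bounds on tail sums imply geometric decay, by a device familiar from receding horizon control (Grimm et al., 2005; Grüne and Rantzer, 2008).

*Proof of Proposition 3.2.* In this proof, no constant depends on $k$. Relabel the times $nk,\dots,(n+1)k$ as $0,\dots,k$. Until the last step, condition on $\mathcal F_n$ and on the signal and observations of the block. The $N$ paths $x_{0:k}^i$ are then i.i.d. For a path with standard Gaussian proposal noises $\zeta_j$, set

$$\Gamma=\sum_{j=1}^k(1+s_j),\qquad D_j=\Delta(x_j,X_j)^2,\qquad T_l=\sum_{j=l+1}^kD_j,\qquad v_l=\prod_{j=l+1}^k\frac{w(x_{j-1},x_j,Y_j)}L .$$

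By (III), $v_l\in(0,1]$. Note also that $k\le\Gamma$.

*Step 1: a path before selection.* By (II) and convexity of the square,

$$D_j\le\theta D_{j-1}+C(1+s_j+|\zeta_j|^2).$$

Summing over $j>l$ gives $T_l\le C_1\big(D_l+\Gamma+\sum_{j>l}|\zeta_j|^2\big)$ for some $C_1\ge1$. Put $\delta_0=1/(4C_1)$. Since $\mathbb Ee^{|\zeta_j|^2/4}=2^{d/2}$,

$$\mathbb E[e^{\delta'T_l}\mid x_{0:l}]\le e^{\delta'C_1D_l+C\Gamma}\qquad\text{for }0<\delta'\le\delta_0.\tag{7}$$

The density $q$ is bounded. Together with (I), this gives

$$-\log\frac{w(x_{j-1},x_j,Y_j)}L\le C\big(1+s(x_{j-1},x_j,Y_j)\big)\le C(1+s_j+D_{j-1}+D_j).$$

Summing over $j>l$ and applying Jensen's inequality, we obtain

$$\mathbb E[v_l\mid x_{0:l}]\ge e^{-C(D_l+\Gamma)}.\tag{8}$$

*Step 2: the selected path.* Draw an index $I$ according to the final weights of the block. Fix $i$ and $1\le l<k$. Let $\mathcal C$ be generated by $x_{0:l}^i$ and all the other paths. Given all paths, the probability of $\{I=i\}$ is $v_l^i/(v_l^i+u)$ for some $\mathcal C$-measurable $u\ge0$. Lemma B.1, (7) and (8) yield, for some constant $C_2>0$,

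$$\mathbb E\big[\mathbf 1_{I=i}\,e^{\delta_0T_l^i}\mid\mathcal C\big]\le\mathbb P(I=i\mid\mathcal C)\,e^{\delta_0C_2D_l^i+C\Gamma}.$$

Multiply by $e^{-\delta_0C_2D_l^i}$, take expectations and sum over $i$. With $U_l=T_l^I-C_2D_l^I$, this gives

$$\mathbb E\,e^{\delta_0U_l}\le e^{C\Gamma}.\tag{9}$$

Now fix an admissible $\delta\le\delta_0/2$ and put $\delta_1=\delta/C_1$. Integrate (7) and (8), with $l=0$, over $x_0\sim\pi_{nk}^N$. Since $\mathbb ED_0\le V_n/\delta$,

$$\mathbb Ee^{\delta_1T_0}\le e^{V_n+C\Gamma},\qquad\mathbb Ev_0\ge e^{-C(V_n/\delta+\Gamma)} .$$

Apply Lemma B.1 again, conditioning only on the other paths. For some $C_3\ge1$,

$$\mathbb E\,e^{\delta_1T_0^I}\le e^{C_3V_n+C\Gamma}.\tag{10}$$

*Step 3: geometric decay.* Let $\kappa=C_2/(1+C_2)$. Since $D_l=T_{l-1}-T_l$, the definition of $U_l$ reads

$$T_l^I=\kappa T_{l-1}^I+(1-\kappa)U_l .$$

Iterating and using $D_k=T_{k-1}$, we get

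$$\delta D_k^I=\alpha_0\,\delta_1T_0^I+\sum_{l=1}^{k-1}\alpha_l\,\delta_0U_l,\qquad\alpha_0=C_1\kappa^{k-1},\quad\alpha_l=\frac\delta{\delta_0}(1-\kappa)\kappa^{k-1-l}.$$

Choose $k_0$ with $C_1C_3\kappa^{k_0-1}\le1/2$. For $k\ge k_0$ we have $\sum_{l\ge0}\alpha_l\le1$. Hölder's inequality, (9) and (10) then give

$$\log\mathbb E\,e^{\delta D_k^I}\le\tfrac12V_n+C\Gamma .$$

The left side equals $\log\mathbb Ee^{V_{n+1}}$, which is at least $\mathbb EV_{n+1}$. Finally, integrate over the signal and observations of the block. Since $\mathbb E[\Gamma\mid\mathcal F_n]=k(1+d+d_y)$, this proves (3). ∎

## C Forgetting of the exact filter (Proposition 3.4)

We use a coupling of two paths in the spirit of Kleptsyna and Veretennikov (2008) and Douc et al. (2009).

*Proof.* Let $n=t-j$. We may assume $n\ge2$. Let $X'_{0:t}$ be a copy of $X_{0:t}$, conditionally independent given $Y=Y_{1:t}$. Then

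$$\operatorname{Var}(f_j\mid Y)=\mathbb E_\nu\big[f_j\,(f(X_t)-f(X_t'))\mid Y\big].$$

Given both paths, mark each $i\in(j,t]$ independently with probability

$$p_i=\min\Big\{1,\ \frac{m(X_{i-1},X_i')\,m(X_{i-1}',X_i)}{m(X_{i-1},X_i)\,m(X_{i-1}',X_i')}\Big\}.$$

On the event that the first mark is at $i$, the transition factor at time $i$ in the joint density becomes the minimum of this numerator and denominator. The density is thus invariant under exchanging $X_{i:t}$ and $X'_{i:t}$. This exchange preserves $f_j$ and changes the sign of $f(X_t)-f(X_t')$. Hence

$$\mathbb E_\nu|f_j-\pi_t(f)|^2\le2\,\mathbb P_\nu(\text{no mark}).\tag{11}$$

Both $(X,Y)$ and $(X',Y)$ follow the model, and they share the observer $\hat x$ started at $z$. Write $\Delta_i=\Delta(\hat x_i,X_i)$, and use primes for the second path. By (2), $\mathbb E_\nu\Delta_j\le C(1+\nu(\Delta(z,\cdot)))$. By the Markov and Chernoff inequalities, the bounds

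$$\theta^{n/2}\Delta_j\le1,\qquad\sum_{l=j+1}^ts_l\le2(d+d_y)n$$

and their primed versions hold outside an event of probability at most $C(1+\nu(\Delta(z,\cdot)))e^{-cn}$.

When they hold, (2) shows that the sum of $\Delta_{i-1}+\Delta'_{i-1}+\sqrt{s_i}+\sqrt{s_i'}$ over the last $\lfloor n/2\rfloor$ indices is at most $Cn$. At least half of these terms are therefore bounded by a constant. At such an index, $\Delta(X_{i-1},X'_{i-1})\le C$, and (I) gives

$$|X_i'-a(X_{i-1})|+|X_i-a(X'_{i-1})|\le C .$$

Thus $p_i\ge c$ at these indices, and the conditional probability of no mark is at most $e^{-cn}$. Inserting this in (11) completes the proof. ∎

## D Error over moderate horizons (Proposition 4.1)

We use the telescoping sum of Del Moral and Guionnet (2001). Each term is estimated under a law tilted by the likelihood estimate, as in the extended target of Andrieu et al. (2010).

*Proof. Step 1: decomposition.* Let $\bar n=\lceil t/k\rceil$, $t_n=\min(nk,t)$ and $\nu_n=\pi_{t_n}^N$, so that $\nu_0=\nu$. Block $n$ covers the times $(t_{n-1},t_n]$. Let $\omega_n^i\le L^k$ be the product of the weights of particle $i$ in that block, and let $Z_n=N^{-1}\sum_i\omega_n^i$.

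Let $\beta_n(x)$ be the density of $Y_{t_n+1:t}$ given $X_{t_n}=x$, with $\beta_{\bar n}=1$. Let $G_n$ be the exact posterior mean of $f(X_t)$ when the filter is started from $\nu_n$ at time $t_n$. Then $G_0=\pi_t(f)$ and $G_{\bar n}=\pi_t^N(f)$. Define

$$\Lambda_n=Z_n\frac{\nu_n(\beta_n)}{\nu_{n-1}(\beta_{n-1})},\qquad\Theta_n=\Lambda_n(G_n-G_{n-1}).$$

For fixed observations, the importance sampling identity and induction on $n$ give the usual unbiasedness property. The mean of $Z_1\cdots Z_n\,\nu_n$ is $\pi_{t_n}$ multiplied by the density of $Y_{1:t_n}$.

*Step 2: change of measure.* Fix $n$. Let $\mathcal H$ be generated by $Y_{1:t_{n-1}}$ and the first $n-1$ blocks. Let $\tilde{\mathbb P}_n$ be the law of $Y=Y_{1:t}$ and the first $n$ blocks, tilted by

$$\Lambda_1\cdots\Lambda_{n-1}=Z_1\cdots Z_{n-1}\,\frac{\nu_{n-1}(\beta_{n-1})}{\nu(\beta_0)} .$$

Since $\nu(\beta_0)$ is the density of $Y$ under $\mathbb P_\nu$, the later observations have conditional density $\nu_{n-1}(\beta_{n-1})$ given $\mathcal H$ under $\tilde{\mathbb P}_n$.

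We may therefore realize $\tilde{\mathbb P}_n$ as follows. Given $\mathcal H$, draw $X_{t_{n-1}}\sim\nu_{n-1}$ and run the model from it. Then run block $n$ on the resulting observations with fresh randomness. By unbiasedness,

$$(Y_{1:t},X_{t_{n-1}:t})\text{ has the same law under }\tilde{\mathbb P}_n\text{ and }\mathbb P_\nu.\tag{12}$$

*Step 3: one block.* For $n<\bar n$, let

$$U=(Y_{t_{n-1}+1:t_n},\,X_{t_n+1}),\qquad b_i=\omega_n^i\,m(x_{t_n}^i,X_{t_n+1}).$$

For $n=\bar n$, let $U=Y_{t_{n-1}+1:t}$ and $b_i=\omega_n^i$. Denote by $p$ the conditional density of $U$ given $\mathcal H$. Given $(\mathcal H,U)$, the $b_i$ are i.i.d., lie in $[0,C]$, and have mean $p(U)$. Therefore $\lambda=\sum_ib_i/(Np(U))$ satisfies

$$\tilde{\mathbb E}_n[(\lambda-1)^2\mid\mathcal H,U]\le\frac C{Np(U)}.\tag{13}$$

Let $\hat x$ be the observer started at $z$. Let $u_0$ be the value of $U$ obtained by running the model without noise from $\hat x_{t_{n-1}}$. This point is $\mathcal H$-measurable. For either discrepancy, (I) implies $\Delta(a(x),a(x'))\le C(1+\Delta(x,x'))$, so

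$$|U-u_0|\le C\Big(1+\Delta(\hat x_{t_{n-1}},X_{t_{n-1}})+\sum_{l=t_{n-1}+1}^{\min(t_n+1,\,t)}\sqrt{s_l}\Big).$$

By (12), (2) and the assumption on $\nu$, each exponential moment of the right side is bounded uniformly in $n$. The geometric sum in (2) is handled by Jensen's inequality. Moreover, $\tilde{\mathbb E}_n[e^{-|U-u_0|}/p(U)]=\int e^{-|u|}du\le C$. Hölder's inequality gives

$$\tilde{\mathbb E}_n\,p(U)^{-3/4}\le\Big(\tilde{\mathbb E}_n\frac{e^{-|U-u_0|}}{p(U)}\Big)^{3/4}\Big(\tilde{\mathbb E}_n\,e^{3|U-u_0|}\Big)^{1/4}\le C.\tag{14}$$

From (13) and (14), $\tilde{\mathbb E}_n|\lambda-1|^{3/2}\le CN^{-3/4}$.

*Step 4: discounting.* Suppose $n<\bar n$. Let $\mathcal K$ be generated by $\mathcal H$, $Y$ and block $n$. Given $\mathcal K$, the state $X_{t_n+1}$ has density

$$x\mapsto\frac{p(Y_{t_{n-1}+1:t_n},x)\,\beta^+(x)}{\nu_{n-1}(\beta_{n-1})},$$

where $\beta^+(x)$ is the density of $Y_{t_n+1:t}$ given $X_{t_n+1}=x$. We have $\int m(x',x)\beta^+(x)\,dx=\beta_n(x')$ and $\tilde{\mathbb E}_n[f_{t_n+1}\mid\mathcal K]=G_{n-1}$. Integrating against the density above gives

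$$\Lambda_n=\tilde{\mathbb E}_n[\lambda\mid\mathcal K],\qquad\Theta_n=\tilde{\mathbb E}_n\big[(\lambda-1)(f_{t_n+1}-G_{n-1})\mid\mathcal K\big].$$

Apply Proposition 3.4 conditionally on $\mathcal H$, with initial law $\nu_{n-1}$ and reference point $\hat x_{t_{n-1}}$. By (12) and (2), its prefactor has bounded expectation. Since $|f_{t_n+1}-G_{n-1}|\le2$,

$$\tilde{\mathbb E}_n|f_{t_n+1}-G_{n-1}|^3\le Ce^{-c(t-t_n)} .$$

Jensen's inequality, and Hölder's inequality with exponents $3/2$ and $3$, now give

$$\tilde{\mathbb E}_n|\Lambda_n-1|^{3/2}\le CN^{-3/4},\qquad\tilde{\mathbb E}_n|\Theta_n|\le CN^{-1/2}e^{-c(t-t_n)}.\tag{15}$$

For $n=\bar n$, we have $\Lambda_n=\lambda$ and $\Theta_n=\sum_ib_i(f(x_t^i)-G_{n-1})/(Np(U))$. Given $(\mathcal H,U)$, the summands are i.i.d. and centered, so $\Theta_n$ has conditional second moment at most $C/(Np(U))$. By (14), the bounds (15) hold in this case too.

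*Step 5: return to the original law.* Let

$$\mathsf G_n=\{\Lambda_l\ge1-1/(2\bar n)\text{ for all }l\le n\}.$$

On $\mathsf G_{n-1}$, the density $\Lambda_1\cdots\Lambda_{n-1}$ is at least $1/2$. Decomposing according to the first failure and using (15),

$$\mathbb P_\nu(\mathsf G_{\bar n}^c)\le2\sum_{n=1}^{\bar n}\tilde{\mathbb P}_n\Big(|\Lambda_n-1|>\frac1{2\bar n}\Big)\le C\bar n^{5/2}N^{-3/4}.$$

On $\mathsf G_{\bar n}$, we have $|G_n-G_{n-1}|\le2|\Theta_n|$ for every $n$. Therefore

$$\mathbb E_\nu|G_{\bar n}-G_0|\le2\,\mathbb P_\nu(\mathsf G_{\bar n}^c)+4\sum_{n=1}^{\bar n}\tilde{\mathbb E}_n|\Theta_n|\le C\big(t^{5/2}N^{-3/4}+N^{-1/2}\big).\qquad∎$$

## E Divergence above the threshold (Theorem 4.3, part 2)

*Proof. Step 1: the unstable coordinate.* Write $\rho=\rho(B)>1$. Choose $\ell\in\mathbb C^d\setminus\{0\}$ with $\ell^*B=\mu\ell^*$ and $|\mu|=\rho$. Put

$$z_t^i=\ell^*(x_t^i-X_t),\qquad\chi_t=\ell^*\big(K\eta_t-(I-KH)\xi_t\big).$$

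Since $\ell^*B\ne0$, we have $\ell^*(I-KH)\ne0$. After multiplying $\ell$ by a phase, $\operatorname{Re}\chi_t$ is a nondegenerate centered Gaussian variable.

If particle $i$ at time $t$ has parent $j$, then (6) gives

$$|z_t^i-\mu z_{t-1}^j-\chi_t|\le W_t,\qquad W_t=C\Big(1+\max_{i\le N}|\zeta_t^i|\Big),\tag{16}$$

where the $\zeta_t^i$ are the standard Gaussian proposal noises. Let $\mathcal G_t$ be the whole history up to time $t$. The pairs $(\chi_t,W_t)$ are i.i.d. and integrable, and $\chi_t$, $W_t$, $\mathcal G_{t-1}$ are independent. Whatever the parents are, $M_t=\min_i|z_t^i|$ satisfies

$$M_t\ge\rho M_{t-1}-|\chi_t|-W_t.\tag{17}$$

*Step 2: almost sure escape.* Choose $u>0$ such that each of the events

$$\{W_1\le u\}\qquad\text{and}\qquad\Big\{\sum_{j\ge1}\rho^{-j}(|\chi_j|+W_j)\le u\Big\}$$

has probability at least $1/2$.

Given $\mathcal G_{t-1}$, consider the $N$ intervals of radius $3u$ centered at the points $-\operatorname{Re}(\mu z_{t-1}^j)$. Among sets of a given length, a centered interval has the largest Gaussian measure. Thus $\operatorname{Re}\chi_t$ avoids all $N$ intervals with probability at least $p_0=\mathbb P(|\operatorname{Re}\chi_1|>3Nu)>0$.

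By (16), $\mathbb P(M_t\ge2u\mid\mathcal G_{t-1})\ge p_0/2$. Once $M_t\ge2u$, (17) gives $M_{t+j}\ge u\rho^j$ for all $j$ with conditional probability at least $1/2$. The event $\mathsf D=\{\liminf_t\rho^{-t}M_t>0\}$ therefore satisfies

$$\mathbb P(\mathsf D\mid\mathcal G_{t-1})\ge p_0/4\qquad\text{for every }t .$$

Lévy's zero–one law yields $\mathbb P(\mathsf D)=1$.

*Step 3: lower bound on the error.* Let $\Bbbk(x,x')=e^{-|x-x'|^2/2}$. Take $f(x)=\cos(\langle v,x\rangle+\phi)$, with $v\sim\mathcal N(0,I)$ and $\phi$ uniform on $[0,2\pi]$. The average of $f(x)f(x')$ over $(v,\phi)$ is $\Bbbk(x,x')/2$. Since $|\pi_t^N(f)-\pi_t(f)|\le2$, averaging the squared error and dropping a nonnegative term gives, for every $t$,

$$2\operatorname{Err}(N)\ge\frac12\,\mathbb E\iint\Bbbk\,d\pi_t\,d\pi_t-\mathbb E\iint\Bbbk\,d\pi_t\,d\pi_t^N .$$

The particles are independent of $X_t$ given $Y_{1:t}$. The last expectation is therefore $\mathbb E\int\Bbbk(X_t,x)\,\pi_t^N(dx)$, which tends to zero by Step 2.

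The first expectation is $\mathbb E\,\Bbbk(X_t,X_t')$, where $X_t'$ is a conditionally independent copy of $X_t$ given $Y_{1:t}$. By detectability, some gain $K'$ satisfies $\rho((I-K'H)A)<1$. Applying (2) to its observer and to each copy gives $\sup_t\mathbb E|X_t-X_t'|<\infty$. By Markov's inequality, $\mathbb E\,\Bbbk(X_t,X_t')$ is bounded below by a positive constant that depends only on the model. Letting $t\to\infty$ gives $\operatorname{Err}(N)\ge c$. ∎
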